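\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Sr}{S_{\mathrm{reg}}}
\newcommand{\Sl}{S_{\mathrm{lock}}}

\title{Evaluating the Age of Information of the Max-Weight and Whittle's Index Policies Is PSPACE-Complete in Error-Free Broadcast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A base station sends updates to many clients over a shared channel and seeks a low weighted Age of Information (AoI). The Max-Weight and Whittle's Index policies are nearly optimal in simulations, but no formula is known for their AoI. We ask whether it can be computed efficiently at all.

We show that, with error-free channels and one slot per frame, evaluating either policy is PSPACE-complete. For every $\epsilon>0$, it is PSPACE-hard even to tell whether Max-Weight is within a factor $1+\epsilon$ of optimal or worse than optimal by a factor of at least $673/659-\epsilon$. The same holds for Whittle's Index with $111/110$. For the long-run average, this is true with six distinct weights of polynomial size, the initial ages being part of the input. For a finite horizon, it is true when all ages start at one, the weights and the horizon being written in binary. Thus, unless $\mathrm P=\mathrm{PSPACE}$, the AoI of these policies has no polynomial-time approximation scheme, although the optimal long-run AoI of the same networks has one.
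\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{T}{he} Age of Information (AoI) of a client is the time since its newest update was generated \cite{kaul}. Kadota, Sinha, Uysal-Biyikoglu, Singh and Modiano \cite{kadota} studied four policies for keeping a weighted sum of ages low in a broadcast network. Two of them are easy to analyze. The Randomized policy produces renewal processes, and the Greedy policy, on error-free channels, reaches an explicit steady state within $M+2$ frames when there are $M$ clients. The two that perform best, Max-Weight and Whittle's Index, received only loose bounds. For Max-Weight, the authors attribute this to the absence of any renewal or Round Robin structure.

This suggests a question. \emph{Is there a shortcut for finding the AoI of these two policies on a given network, or must one run them?}

Table~\ref{tab.patterns} shows a first difficulty. On the same four clients, Max-Weight can repeat either of two schedules, depending on the initial ages. The first is optimal and the second is about $2\%$ worse. We will see that inserting one transmission at the right moment turns the first into the second. Clients of negligible weight can therefore decide the performance of the whole network.

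\begin{table}[b]
\caption{Two periodic schedules of Max-Weight for clients $A,Z,V_1,V_2$ of weights $56,7,1,1$ on error-free channels. Ties favor the lighter client. Slots marked $*$ go to $A$.}\label{tab.patterns}
\centering
\setlength{\tabcolsep}{2.4pt}
\begin{tabular}{l*{12}{c}c}\toprule
Slot&0&1&2&3&4&5&6&7&8&9&10&11&Weighted age\\\midrule
Regular&$*$&$A$&$Z$&$A$&$V_1$&$A$&$Z$&$A$&$V_2$&$A$&$Z$&$A$&$659/6$\\
Locked&$V_1$&$A$&$Z$&$A$&$*$&$A$&$V_2$&$A$&$Z$&$A$&$*$&$A$&$673/6$\\\bottomrule
\end{tabular}
\end{table}

Later work on these policies gives bounds and limit theorems. A linear form of Max-Weight is analyzed in \cite{arrivals}. Whittle's Index is studied in \cite{maatouk} as the numbers of clients and channels grow together. Jiang \cite{jiang} names closed-form analysis of non-renewal policies as an outstanding difficulty, and recent index policies are still assessed numerically \cite{lagrange}. With error-free channels, the model coincides with maintenance scheduling and data broadcast, where similar priority rules have a long history \cite{anily,barnoy,vaidya}. In that setting the optimum has a polynomial-time approximation scheme \cite{ksy}.

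The hardness results we know in this area concern \emph{optimal} scheduling. It is NP-hard for maintenance with service costs \cite{barnoy} and for minimum-age link scheduling \cite{he}. It is PSPACE-hard for general restless bandits \cite{pt}, which is a standard reason for using Whittle's heuristic \cite{whittle}. Closest in spirit to our question are the proofs that following certain simplex pivoting rules is PSPACE-complete \cite{apr,fs}, and that stability of certain queueing policies is undecidable \cite{gamarnik}. Like \cite{apr,fs}, we reduce from an iterated Boolean circuit. The obstacle here is that there is no graph or transition matrix in which to write the circuit. A client has only a weight and an age, and all clients interact through one maximum.

In this paper, we show that both policies can nevertheless run any polynomial-space computation, and that its outcome can change their AoI by a constant factor. Theorem~\ref{theo.infinite} treats the long-run average, with six small weights and chosen initial ages. Theorem~\ref{theo.fresh} treats the all-ones initial state used in the simulations of \cite{kadota}, with a finite horizon and with the weights and horizon in binary. Both concern error-free channels. We are not aware of an earlier hardness result for evaluating either policy.

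Sec.~\ref{sec.model} states the problem. Sec.~\ref{sec.timers} analyzes a family of networks built around Table~\ref{tab.patterns}. Sec.~\ref{sec.logic} shows how their light clients compute. Sec.~\ref{sec.hard} gives the hardness theorems, and Sec.~\ref{sec.end} concludes.

\section{SYSTEM MODEL}\label{sec.model}
We use the model of \cite{kadota}. Except in Corollary~\ref{cor.approx}, a frame has $T=1$ slot and every channel has reliability $p_i=1$. Client $i\in\{1,\dots,M\}$ has weight $\alpha_i>0$ and, in slot $k$, an integer age $h_{k,i}\ge1$. At most one client is served per slot. Its age becomes $1$, and all other ages increase by $1$. The AoI of a policy is
\begin{equation}
J_K=\frac1{KM}\sum_{k=1}^K\sum_{i=1}^M\alpha_ih_{k,i},\qquad J=\lim_{K\to\infty}J_K .
\end{equation}
Let $J_K^*$ be the minimum of $J_K$ over all schedules, and let $J^*=\liminf_K J_K^*$. Scaling all weights changes neither decisions nor ratios, so rational weights may be replaced by integers.

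Fix $c\in\{0,1,2\}$ and put $f(h)=h(h+c)$.

\emph{In every slot, the policy serves a client of highest priority $\alpha_if(h_{k,i})$.}

This is the Max-Weight policy of \cite{kadota} for $c=2$ and its Whittle's Index policy for $c=1$. For $c=0$ it is the linear rule $\sqrt{\alpha_i}\,h_{k,i}$ of \cite{vaidya,arrivals}. For definiteness, ties go to the lowest index. The analysis of our networks with $T=1$ holds however ties are broken.

\begin{proposition}\label{prop.member}
Given integer weights, initial ages and a rational $r$, the limit $J$ exists, and one can decide in polynomial space whether $J\le r$. The same holds for $J_K\le r$ with $K$ in binary.
\end{proposition}
\begin{proof}
If client $i$ is not served in $M$ consecutive slots, another client is served twice, the second time with priority below $\alpha_{\max}(M+1)^2$. Hence a client of age at least $\alpha_{\max}(M+1)$ is served within $M$ slots. All age vectors therefore have polynomially many bits, and the trajectory is eventually periodic. Simulate for as many slots as there are possible vectors, then average over one cycle. For $J_K$, simulate $K$ slots.
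\end{proof}

\section{TIMER NETWORKS}\label{sec.timers}
In this section, we add many light clients to those of Table~\ref{tab.patterns}. Client $A$ has weight $1/f(1)$. Its priority is $1$ at age $1$ and at least $8/3$ at age $2$. Every other client is specified by an even \emph{period} $\tau$ and a \emph{margin} $\eta\in(0,1/\tau]$, and has weight $(1+\eta)/f(\tau)$.

A client of age $\tau+w$ with $w\ge0$ is \emph{due}, with \emph{lateness} $w$. It is \emph{on time} if $w=0$. Its priority is
\begin{equation}\label{eq.priority}
(1+\eta)\Big(1+\frac w\tau\Big)\Big(1+\frac w{\tau+c}\Big)>1 .
\end{equation}
Before it is due, its priority is at most $(1+1/\tau)(1-1/\tau)<1$.

\begin{definition}[Timer network]\label{def.timer}
Let $m\ge40$ and $P\ge m^2$ be integers, and let $\delta=1/(12P)$. The network has $M=m+4$ clients.
\begin{itemize}
\item The \emph{core} consists of $A$, a client $Z$ of period $4$ and margin $32\delta$, and clients $V_1,V_2$ of period $12$ and margin $40m\delta$.
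\item There are $m$ \emph{timers}, with periods $12g$ for integers $g$. Each is a \emph{register}, with $P\le g\le1.05P$, or a \emph{pulse}, with $g\ge10mP$. Pulses have margin $1/\tau_{\max}$, where $\tau_{\max}$ is the longest period. Registers have smaller margins.
\end{itemize}
Initially $A$ has age $1$ and no other age exceeds the corresponding period. Every client other than $A$ first falls due in an even slot.
\end{definition}

As long as all other priorities are below $8/3$, client $A$ takes every odd slot. Indeed, either it has age $2$, or it took the preceding slot, in which case nobody was due then and nobody is due now. Consequently, \emph{an even slot goes to the due client of highest priority, or to $A$ if nobody is due}, and clients keep falling due in even slots.

\begin{lemma}[Order of priorities]\label{lem.order}
In each of the following lists, priorities strictly increase.
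\begin{enumerate}
\item An on-time register; a due pulse of lateness at most $24m$; a register of lateness between $8$ and $14$; $Z$ on time; a register of lateness $18$.
\item $Z$ on time, or a timer of lateness at most $6m$; $V_1$ or $V_2$ due with lateness at most $4$; $Z$ with lateness $2$; the number $8/3$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app.order}.

\subsection{The Two Patterns}
Suppose that in some even slot the ages of $(A,Z,V_1,V_2)$ are $(1,2,8,4)$. Call this slot, and every twelfth slot after it, a \emph{tick}. By Lemma~\ref{lem.order}, the core follows the regular pattern of Table~\ref{tab.patterns} as long as no register is more than $14$ slots late and no pulse is more than $24m$ slots late. During this time, timers are served only at ticks, under the following rules.
\begin{itemize}
\item[(R1)] A timer served at tick $s$ is next due at tick $s+g$.
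\item[(R2)] A register that has waited one tick goes before any pulse. A due pulse goes before any on-time register. On-time registers go in decreasing order of margin.
\end{itemize}
Thus a register can wait one tick without disturbing the core. It cannot wait two.

An \emph{alarm} is a tick at which a pulse and two registers fall due, with no other timer due then or in the next $30$ slots.

\begin{lemma}[Locking]\label{lem.lock}
From $28$ slots after an alarm, the core follows the locked pattern forever. Timers use only the slots marked $*$, and their lateness stays below $6m$.
\end{lemma}
\begin{proof}
Number the slot of the alarm $0$. The pulse takes slot $0$ and one register takes slot $12$. The other register loses to $Z$ in slot $14$ and to $V_1$ in slot $16$, but beats $Z$ in slot $18$. Slots $20,22,24,26$ then go to $Z,V_2,Z,A$. In slot $28$, both $V_1$ and $Z$ are on time and no timer is due.

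From then on, while all timers have lateness below $6m$, Lemma~\ref{lem.order} determines the schedule. In slot $28+6j$, client $Z$ and one of $V_1,V_2$ are on time, and the latter wins. Slot $30+6j$ goes to $Z$. In slot $32+6j$, none of $Z,V_1,V_2$ is due.

Consider the first timer to reach lateness $6m$. It has let $m$ slots of the last kind pass, and each went to another timer. Some timer was thus served twice within $6m<12P$ slots, which is impossible.
\end{proof}

\subsection{Age of Information of the Two Patterns}
Without timers, the mean ages of $(A,Z,V_1,V_2)$ are $(\frac{17}{12},\frac52,\frac{13}2,\frac{13}2)$ in the regular pattern and $(\frac43,\frac72,\frac{13}2,\frac{13}2)$ in the locked pattern. Let $\Sr$ and $\Sl$ be the weighted sums with the margins set to zero. Let $\psi_c$ be the ratio of the larger to the smaller:
\begin{equation}\label{eq.values}
\begin{array}{c|ccc}
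c&\Sr&\Sl&\psi_c\\\hline
2&659/1008&673/1008&673/659\\
1&110/120&111/120&111/110\\
0&479/288&473/288&479/473
\end{array}
\end{equation}

The timers add little. Each has weight at most $2/\tau^2$ and age at most $2\tau$, so together they contribute at most $4m\delta=O(1/M)$ per slot. They are served at most $m(1+K\delta)$ times in $K$ slots, and each service raises the age of $A$ by one for one slot. The margins are also $O(1/M)$. Therefore, for $K\ge M^2$,
\begin{equation}\label{eq.cost}
MJ_K=\Sr+O(1/M)\quad\text{or}\quad MJ_K=\Sl+O(1/M),
\end{equation}
according as the core is regular or locked in all but $O(K/M)$ slots. All implied constants are absolute.

\begin{lemma}[Optimality of the regular pattern]\label{lem.opt}
For $c\in\{1,2\}$ and $K\ge M^2$, every timer network satisfies $MJ_K^*=\Sr+O(1/M)$.
\end{lemma}

The proof is in Appendix~\ref{app.opt}. It remains to make the occurrence of an alarm hard to predict.

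\section{COMPUTING WITH DELAYS}\label{sec.logic}
In this section, we store one bit in the timing of each register. Computing with event times is familiar from spiking neurons \cite{maass}, and our instructions resemble those of implication logic \cite{imply}.

\subsection{Programs}
A \emph{program} acts on bits $x_0,\dots,x_n$. It is a list of $\Lambda$ instructions of the following kinds, where $i\ge0$ and $j\ge1$.
\begin{itemize}
\item $\mathrm{CLEAR}_i$ sets $x_i:=0$.
\item $\mathrm{LOAD}_j$ sets $x_0:=x_0\vee\neg x_j$.
\item $\mathrm{STORE}_j$ sets $x_j:=x_j\vee x_0$.
\item $\mathrm{TEST}_j$ \emph{accepts} if $x_0=x_j=1$.
\end{itemize}
The last instruction is $\mathrm{CLEAR}_0$. All bits start at $1$, and the list is run over and over. A program that accepts does so within $2^{n+1}$ runs.

\begin{lemma}\label{lem.program}
Deciding whether a program accepts is PSPACE-hard.
\end{lemma}
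\begin{proof}
Given a polynomial-space machine and its input, build a NAND circuit that maps each configuration to its successor. Give it one more output, equal to $1$ on accepting configurations. By complementing bits, encode the initial configuration as all ones.

Assign a bit to every wire. The gate $x_e:=\neg(x_a\wedge x_b)$ is computed by $\mathrm{CLEAR}_0$, $\mathrm{LOAD}_a$, $\mathrm{LOAD}_b$, $\mathrm{CLEAR}_e$, $\mathrm{STORE}_e$. Afterwards $x_0=x_e$, so we follow the gate of the extra output by $\mathrm{TEST}_e$. Finally, copy each configuration output to its input through two negations, and append $\mathrm{CLEAR}_0$.
\end{proof}

\subsection{Executing an Instruction}
Fix an integer $q$, and say that tick $\sigma q+y$ lies in \emph{site} $\sigma$ at \emph{offset} $y$. By (R1), a timer with $g=\mu q+\nu$ that is served there is next due in site $\sigma+\mu$ at offset $y+\nu$. We do not reduce offsets modulo $q$. In both constructions below, the services of different sites occupy well separated intervals, so sites can be analyzed one at a time.

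Registers $0,\dots,n$ have $\nu=0$, so their offsets change only by waiting. A \emph{kick at $y$} is a pulse due at offset $y$ in a site visited by just one register. It moves that register to offset $y+1$ if it is at $y$, and otherwise does nothing. Let $u<v\le u'\le v'$. Successive kicks at
\begin{equation}\label{eq.kicks}
v,\ v+1,\dots,v'-1,\quad\text{then}\quad u,\ u+1,\dots,u'-1
\end{equation}
take a register from $u$ to $u'$, or from $v$ to $v'$.

Put $d=2n+6$ and $D=\Lambda d$. Instruction $\ell\in\{0,\dots,\Lambda-1\}$ is executed in one \emph{lap}. At its start, each register has offset $\ell d+u$ if its bit is $0$ and $\ell d+v$ if its bit is $1$. The pair $0\le u<v<d$ is its \emph{code}, and does not depend on the data. The \emph{idle code} of register $i$ is $(2i+4,2i+5)$. A run begins with idle codes.

First, each register receives a list \eqref{eq.kicks} of at most $4d$ kicks, which gives it a new code measured from $(\ell+1)d$. For LOAD, STORE and TEST, registers $0$ and $j$ receive the codes marked ``before'' in Table~\ref{tab.instr}. All other registers receive their idle codes. For $\mathrm{CLEAR}_i$, all codes are idle, and both values of register $i$ are sent to $2i+4$.

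Second, except for CLEAR, registers $0$ and $j$ meet in a site that also holds a \emph{meeting pulse}, at the offset shown in the table.

\begin{table}[t]
\caption{Offsets at a meeting, measured from $(\ell+1)d$. A pair gives the offsets for bit $0$ and for bit $1$.}\label{tab.instr}
\centering
\begin{tabular}{lccccc}\toprule
&\multicolumn{2}{c}{Before}&Pulse&\multicolumn{2}{c}{After}\\
&Reg.\ $0$&Reg.\ $j$&&Reg.\ $0$&Reg.\ $j$\\\midrule
$\mathrm{LOAD}_j$&$(1,2)$&$(0,3)$&$0$&$(1,2)$&$(1,3)$\\
$\mathrm{STORE}_j$&$(0,1)$&$(2,3)$&$1$&$(0,2)$&$(2,3)$\\
$\mathrm{TEST}_j$&$(0,2)$&$(1,2)$&$2$&$(0,3)$&$(1,3)$\\\bottomrule
\end{tabular}
\end{table}

\begin{lemma}[Laps]\label{lem.lap}
Suppose that:
\begin{enumerate}
\item[(a)] each register receives its kicks in the listed order, one per site;
\item[(b)] two registers share a site only when they have completed the same lists of kicks and begun no other;
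\item[(c)] the meeting pulse lies in the first site that registers $0$ and $j$ share after their kicks, and before their next kicks.
\end{enumerate}
Then the offsets follow the program, every pulse is served on time, and no register waits more than one tick, until the program accepts. Acceptance produces an alarm.
\end{lemma}
\begin{proof}
By (a), the kicks act as described. Consider the meeting, using (R2).

In LOAD, nothing collides if $x_j=1$. If $x_j=0$, register $j$ loses to the pulse and takes offset $1$. Register $0$ is then served at $2$, whether it was due at $1$ or at $2$.

In STORE, nothing collides if $x_0=0$. If $x_0=1$, register $0$ loses to the pulse and takes offset $2$. Register $j$ is then served at $3$, whether it was due at $2$ or at $3$.

In TEST, a single register with bit $1$ moves from $2$ to $3$. If both bits are $1$, both registers and the pulse fall due at $2$. The other registers have offsets at least $6$, so this is an alarm.

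Without an alarm, the two registers leave with distinct offsets in $\{0,\dots,3\}$. Idle codes are pairwise disjoint and avoid this set. By (b) and (c), no other shared site causes a delay.
\end{proof}

A run ends with idle codes measured from $D$. The next run needs the same pulses with offsets increased by $D$. Hence each kick and each meeting can be assigned one pulse with $\nu=D$, which serves for all runs. We call these $O(\Lambda n^2)$ timers the \emph{program pulses}.

\section{HARDNESS OF EVALUATION}\label{sec.hard}
We now choose periods so that the conditions of Lemma~\ref{lem.lap} hold.

\subsection{Infinite Horizon}
\begin{theorem}[Long-run AoI]\label{theo.infinite}
Consider error-free networks with $T=1$, given by integer weights and initial ages.
\begin{enumerate}
\item For $c\in\{0,1,2\}$, deciding whether $J\le r$ is PSPACE-complete.
\item For $c\in\{1,2\}$ and every $\epsilon>0$, it is PSPACE-hard to distinguish $J\le(1+\epsilon)J^*$ from $J\ge(\psi_c-\epsilon)J^*$.
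\end{enumerate}
Both statements hold when the weights take only six values and all weights and initial ages are bounded by a polynomial in $M$.
\end{theorem}
\begin{proof}
Given a program, let the timers be its $n+1$ registers and its program pulses. Appending copies of $\mathrm{CLEAR}_0$ makes their number $m$ as large as we wish. Put $q=10(m+d)$ and $P=q^2$. Register $0$ has $g=q(q+1)$, the other registers have $g=q^2$, and every pulse has $g=\Lambda q^2(q+1)+D$. All registers have margin $1/(2\tau_{\max})$. These choices satisfy Definition~\ref{def.timer}.

A lap consists of $q(q+1)$ consecutive sites. Numbering them from $0$, let register $0$ visit sites $(q+1)s$ for $0\le s<q$. Let register $j\ge1$ visit sites $4d+j+qs$ for $0\le s\le q$. Comparing residues modulo $q$ shows that the only shared sites are those of registers $0$ and $j$ at $s=4d+j$.

Place the kicks of each register at its visits $s<4d$, and place the meeting pulse in the relevant shared site. Conditions (a)--(c) hold. The offsets used in a lap lie in an interval of length $2d\le q/5$, which moves forward by $d$ per lap, so different sites do not interfere.

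Number the slots so that the first is slot $0$ and tick $0$, and give the core the ages $(1,2,8,4)$. Register $i$ starts at offset $2i+5$. Each timer is first needed at some tick $s<g$, and we give it initial age $12(g-s)$.

By Lemmas~\ref{lem.lock} and~\ref{lem.lap}, the core eventually locks if the program accepts, and otherwise stays regular forever. Now apply \eqref{eq.cost}, Lemmas~\ref{lem.opt} and~\ref{lem.program}, and Proposition~\ref{prop.member}.

There are three core weights, two register weights and one pulse weight. Their numerators and denominators are polynomial in $M$, so they remain polynomial after clearing denominators.
\end{proof}

The construction also shows, with no complexity assumption, that a very long simulation can mislead.

\begin{corollary}[Long transients]
For $c\in\{1,2\}$, there are arbitrarily large error-free networks, with six weights and with weights and initial ages polynomial in $M$, such that
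\[
J_K\le(1+O(1/M))J^*\quad\text{for }M^2\le K\le2^{\Omega(M^{1/3})},
\]
and yet $J\ge(\psi_c-O(1/M))J^*$.
\end{corollary}
\begin{proof}
Use a program that decrements a $b$-bit counter and accepts at zero. It has $n,\Lambda=O(b)$, so $M=O(b^3)$. The alarm comes after $\Omega(2^b)$ runs.
\end{proof}

\subsection{Fresh Start}
In Theorem~\ref{theo.infinite}, the program is written in the initial ages. The next theorem writes it in the weights alone.

\begin{theorem}[AoI from a fresh start]\label{theo.fresh}
Consider error-free networks with $T=1$ and $h_{1,i}=1$ for all $i$, given by integer weights and a horizon $K$ in binary.
\begin{enumerate}
\item For $c\in\{0,1,2\}$, deciding whether $J_K\le r$ is PSPACE-complete.
\item For $c\in\{1,2\}$ and every $\epsilon>0$, it is PSPACE-hard to distinguish $J_K\le(1+\epsilon)J_K^*$ from $J_K\ge(\psi_c-\epsilon)J_K^*$.
\end{enumerate}
\end{theorem}

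The proof is in Appendix~\ref{app.fresh}. Since all timers start in phase, we give the program pulses slightly different periods. Their spacing grows from one run to the next, but their order is preserved for exponentially many runs. Each acquires its offset by queueing once behind a group of auxiliary pulses, which then drifts out of the way.

\subsection{Approximation, Frames and Channel Errors}
Say that an algorithm approximates $X$ within $\gamma$ if its output lies in $[X,\gamma X]$.

\begin{corollary}\label{cor.approx}
Let $c\in\{0,1,2\}$ and $1\le\gamma<\psi_c$. Approximating each of the following within $\gamma$ is PSPACE-hard:
\begin{enumerate}
\item $J$ from given ages, or $J_K$ from a fresh start, on error-free channels with any fixed number $T$ of slots per frame;
\item $\mathbb E[J_K]$ from a fresh start, with $T=1$ and a common reliability $p<1$ given in binary. The instances have $1-p$ exponentially small.
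\end{enumerate}
\end{corollary}
\begin{proof}
For $T=1$ and $p=1$, such an approximation separates the two values in \eqref{eq.cost}. For general $T$, ages are counted in frames, and the $T$ clients of highest priority are served in each frame. Replace each client by $T$ consecutively numbered copies. The copies are always served together, so $J_K$ and $J$ are unchanged.

For the second statement, take the instance of Theorem~\ref{theo.fresh} with $1-p=1/(\alpha_{\max}K^4)$. The Max-Weight priorities are multiplied by the common factor $p$. The Whittle's Index of \cite{kadota}, divided by $p$, changes from the integer $\alpha h(h+1)$ by $2\alpha h(1-p)/p<1$, which affects only ties. An error occurs with probability at most $K(1-p)$, and always $1\le J_K\le\alpha_{\max}K$. Errors therefore change the expectation by a relative amount of at most $K^{-2}$.
\end{proof}

\section{CONCLUDING REMARKS}\label{sec.end}
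We asked whether the AoI of the Max-Weight and Whittle's Index policies can be computed efficiently. Unless $\mathrm P=\mathrm{PSPACE}$, it cannot, even on error-free channels and even within the factors in \eqref{eq.values}. In view of \cite{ksy}, the long-run AoI of these heuristics is then harder to approximate than the optimum they are meant to approach.

These are worst-case statements, and they do not conflict with good performance on typical networks. Two cases remain open. One is the infinite horizon from a fresh start, since the second construction keeps its pulses in order for only a finite time. The other is error probabilities bounded away from zero, which destroy the exact timing that both constructions use.

\appendices
\section{Proof of Lemma~\ref{lem.order}}\label{app.order}
We use \eqref{eq.priority} and $m\delta\le1/480$. Timer margins are at most $\delta$. A register has $1/\delta\le\tau$ and $\tau+2\le1.1/\delta$.

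For the first list, an on-time register has a smaller margin than any pulse. A pulse with $w\le24m$ has $w/\tau\le2.4\delta$, so its priority is at most $(1+\delta)(1+2.4\delta)^2<1+7\delta$. A register with $w\ge8$ has priority at least $1+16\delta/1.1>1+14\delta$. With $w\le14$, its priority is at most $(1+\delta)(1+14\delta)^2<1+32\delta$. With $w=18$, it is at least $1+36\delta/1.1>1+32\delta$.

For the second list, a timer with $w\le6m$ has priority at most $(1+\delta)(1+6m\delta)^2<1+14m\delta$. This and $1+32\delta$ are below $1+40m\delta$. A client $V_j$ with $w\le4$ has priority at most $\frac{13}{12}(\frac43)^2<2$. Finally, $Z$ with $w=2$ has priority between $2$ and $\frac94(1+32\delta)<\frac83$.\hfill$\square$

\section{Proof of Lemma~\ref{lem.opt}}\label{app.opt}
For the upper bound, follow the regular pattern and serve each timer once every $P$ ticks. The estimates preceding \eqref{eq.cost} apply.

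For the lower bound, discard the timers and the margins, which only lowers the cost. Multiply the weights by $f(1)$, so that $A$ has weight $1$.

\emph{Periodic schedules.} Consider a periodic schedule that serves all four clients. A service of $Z$, $V_1$ or $V_2$ makes the next age of $A$ at least $2$. Two such services in adjacent slots make it at least $3$. The cost is therefore at least the sum of
\begin{itemize}
\item $1$ per slot;
\item $1$ per adjacent pair of such services;
\item $\phi(I)=\alpha I(I+1)/2+1$ per inter-delivery interval of $Z$, $V_1$ or $V_2$, where $I$ is its length and $\alpha$ is the weight of its client.
\end{itemize}
The last term is the cost in the Decoupled Model of \cite{kadota} with unit service charge.

For $c=1$, the weights of $Z$ and $V_j$ are $1/10$ and $1/78$, and
\begin{align*}
\phi_Z(I)&=\tfrac12I+\tfrac1{20}(I-4)(I-5),\\
\phi_V(I)&=\tfrac16I+\tfrac1{156}(I-12)(I-13).
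\end{align*}
Both remainders are nonnegative at integers. The average cost is thus at least $1+\frac12+\frac13=f(1)\Sr$.

For $c=2$, the weights are $1/8$ and $1/56$, and
\begin{align*}
\phi_Z(I)&=\tfrac9{16}I+\tfrac1{16}(I-4)^2,\\
\phi_V(I)&=\tfrac{67}{336}I+\tfrac1{336}(I-12)(3I-28).
\end{align*}
The linear terms give $1+\frac9{16}+\frac{67}{168}=f(1)\Sr$. The only negative remainders belong to intervals of $V_1$ or $V_2$ of length $10$ or $11$, and each is at least $-5/336$. Call these intervals \emph{short}.

If a short interval overlaps an interval of $Z$ of length $I\ne4$, charge it to the first such interval. That interval overlaps at most $2+\lfloor I/10\rfloor$ short intervals of each $V_j$. It can pay for all of them, because
\[
\tfrac5{336}\big(4+2\lfloor I/10\rfloor\big)\le\tfrac{21}{336}(I-4)^2\qquad(I\ne4).
\]
Otherwise, $Z$ is served every fourth slot from before the short interval until after it. The endpoints of the short interval differ modulo $4$, so one of them is adjacent to a service of $Z$. Charge that adjacent pair. It is charged at most twice and contributes $1$. Hence the average cost is again at least $f(1)\Sr$.

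\emph{Finite horizon.} Since $f(1)\Sr<2$, we need only consider $K$-slot schedules of total cost at most $2K$. In these, no client goes unserved for more than $O(\sqrt K)$ slots. Append four slots serving each client once, and repeat the result periodically. The new slots cost $O(\sqrt K)$. In the old slots, an age rises by at most $3$, and only until the first service of its client, which also costs $O(\sqrt K)$. The periodic bound gives $MJ_K^*\ge\Sr-O(1/\sqrt K)$.\hfill$\square$

\section{Proof of Theorem~\ref{theo.fresh}}\label{app.fresh}
\subsection{The Network}
Let a program be given, padded as before, and put $R=4D$. Let $m$ be the number of timers described below. It is polynomial in $\Lambda$ and $n$ and does not depend on the following parameters:
\begin{gather*}
\kappa=m2^{n+3},\qquad q=5\kappa Rn^4,\qquad P=q^2,\\
Q=\prod_{i=0}^n(q+i),\qquad N=(\kappa+1)(\Lambda+3)Q .
\end{gather*}
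The horizon is $K=12\kappa Nq$. Register $i$ has $g=q(q+i)$ and margin $1/((i+2)\tau_{\max})$. It visits the sites divisible by $q+i$.

Each program pulse has a lap $\ell$ and an offset $C\in[0,D+d)$ in the first run, as in Sec.~\ref{sec.logic}. Give it a \emph{label} $t$. For a meeting pulse, $t=\ell Q$. For the $s$th kick from the end of the list of register $i$, put $t=\ell Q-s(q+i)$. The pulse has
\[
g=(N+t)q+D .
\]
Also introduce \emph{loading labels} $t=-Q-s(q+i)$, for $0\le i\le n$ and $1\le s\le2D+i+5$. We regard them as belonging to lap $-1$. In all cases $1\le s\le R$.

For every label $t$, add a \emph{train} of $R+e$ identical pulses with
\[
g=(N+t)q-R .
\]
Here $e=D+C$ for the label of a program pulse, and $e=3D$ for a loading label. Thus $e\le3D$ always.

All labels lie in $(-2Q,\Lambda Q)$, so every pulse has $g\ge q^3\ge10mP$. Also $q+n\le1.05q$. Hence Definition~\ref{def.timer} is satisfied, and all numbers have polynomially many bits.

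\subsection{Order of Events}
From the fresh start, the even slots $2,4,\dots,18$ go to $A,Z,A,Z,A,V_1,Z,V_2,Z$. In slot $20$ the core has ages $(1,2,8,4)$. Let tick $s$ be slot $12s+8$. A timer then first competes at tick $g$, with lateness $8$, which does not disturb the core.

The $\rho$th services of all pulses form \emph{pass} $\rho$. In it, label $t$ uses site $\rho(N+t)$. For $\rho\le\kappa$ we have $\rho(N+\Lambda Q)<(\rho+1)(N-2Q)$. So these passes occur one after another, each in increasing order of label, and pass $\kappa+1$ begins after slot $K$. All offsets found below have absolute value at most $\kappa R\le q/5$, so different sites do not interfere.

Site $\rho(N+\ell Q)$ is divisible by $Q$, so all registers visit it. Call the $2\kappa Rq$ sites preceding it a \emph{window}. In a window, register $i$ visits the sites at distances $a(q+i)$ from that multiple of $Q$, with $1\le a\le2\kappa R$. If $a(q+i)=a'(q+j)$, then
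\[
|a-a'|\,q=|a'j-ai|\le2\kappa Rn<q,
\]
so $a=a'$ and $i=j$. Thus \emph{no two registers share a site in a window}.

A label $\ell Q-s(q+i)$ uses the site with $a=\rho s$, which lies in the window. In particular, the labels are distinct. Each register receives all kicks of a lap in one window and in the right order. The meeting pulse lies in the site just after that window. These are conditions (a)--(c) of Lemma~\ref{lem.lap}. It remains to check the offsets.

\subsection{Before the First Pass}
All registers start at offset $0$, and their first services are in different sites. Any two share a site at least once in every $4q^2$ sites. The numbers $q+i$ have pairwise common divisors at most $n$, so no three registers share a positive site before $q^3/n^3>4nq^2$.

When two registers collide, the one of higher index moves up by one. By induction on $i$, the offset of register $i$ never exceeds $i$. We claim that after site $4jq^2$, where $j\le n$, it is at least $\min(i,j)$. If this holds for $j$, then register $j$ stays at offset $j$. Within $4q^2$ more sites, it displaces every higher register still at that offset, which proves the claim for $j+1$.

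Hence register $i$ settles at offset $i$ by site $4nq^2<N-2Q$. Nobody has waited more than one tick.

\subsection{The First Pass}
A train falls due at offset $-R$, and its members are served one per tick. Their lateness is at most $8+12(R+e)\le24m$.

The loading trains come first. Each shares its site with one register, whose offset lies in $[0,3D-1)$. That register loses to a member of the train and wins the next tick, so its offset rises by exactly one. The train ends at offset $3D$. After all loading trains, register $i$ is at offset $2D+2i+5$.

Next consider the label of a program pulse. The pulse falls due at offset $D$. The members of its train have the same age and a larger weight, so they go first and occupy offsets $-R,\dots,D+C-1$. The pulse is served at offset $D+C$, with lateness at most $24m$.

No register is disturbed by this. In laps other than the last, $C<D$. The last lap has no meeting pulse, and its kicks for register $i$ have $C\le D+2i+4$. In either case, $D+C$ is below the offset of every register present.

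\subsection{Later Passes}
In pass $\rho\ge2$, the members of a train are due at distinct offsets, none above $3D-(\rho-1)R<0$. They meet nobody. A program pulse is due at offset $\rho D+C$.

At the start of pass $2$, the registers hold the all-ones vector in the idle code measured from $2D$. By Lemma~\ref{lem.lap}, passes $2,\dots,\kappa$ execute successive runs of the program until it accepts.

If it never accepts, the core is regular from slot $20$ through slot $K$. If it accepts, an alarm occurs by pass $2^{n+1}+1$, hence before slot $K/m$, and the core then locks by Lemma~\ref{lem.lock}. The theorem follows from \eqref{eq.cost}, Lemmas~\ref{lem.opt} and~\ref{lem.program}, and Proposition~\ref{prop.member}.\hfill$\square$

\end{document}
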